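# Wavelet thresholds for Gaussian noise sampled at random times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wavelet shrinkage is often adapted to a random design with correlated errors by ordering the data, treating them as equispaced, and soft thresholding each level at $\sqrt{2\log n}$ standard deviations. We ask whether these thresholds are adequate when the errors are the values, at the design points, of a stationary Gaussian process with exponentially decaying covariance and correlation length of order $1/n$. In general they are not. For a uniform design with all resolution levels retained, the risk at every Hölder function is $\exp\{-c_n(\log n\log\log n)^{1/2}\}$, with $c_n$ between two positive constants, so it decays more slowly than any power of $n$. The largest noise coefficient is of order $\log n/(n\log\log n)^{1/2}$. We find the leading constants in both statements from a large deviation theorem in which clumps of design points compete with Gaussian fluctuations. For smoothness at least $1/2$, the almost optimal rate is restored by discarding the levels at which a wavelet spans fewer than an explicit multiple of $(\log n/\log\log n)^2$ observations. For a jittered design with all levels retained, the rate saturates at $n^{-\theta}$ for some $0<\theta<1$.

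*Key words and phrases.* Autocorrelation, jittering, large deviations, random design, universal threshold, wavelets.

## 1 Introduction

Consider the problem of recovering a function $f$ on $[0,1]$ from the data

$$y_i=f(t_{(i)})+e_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $t_{(1)}<\dots<t_{(n)}$ are the design points and the errors $e_i$ are correlated. An estimator $\hat f$ is judged by its risk $E\|\hat f-f\|_2^2$. For Hölder smoothness $\alpha$ we write $\kappa=2\alpha/(2\alpha+1)$, and we call $(\log n/n)^\kappa$ the almost optimal rate.

The VisuShrink procedure of Donoho and Johnstone (1994) attains this rate for equispaced samples with independent Gaussian errors. Johnstone and Silverman (1997) allowed stationary Gaussian errors by letting the threshold depend on the level. Cai and Brown (1999) showed that, for independent errors and $\alpha\ge1/2$, a uniform random design can be treated as equispaced. Porto, Morettin, Percival and Aubin (2016) combined the two extensions for uniform and jittered designs. They assume that the error vector is Gaussian and stationary in the rank $i$, with summable autocovariances. Their example, in their Proposition 1, is a continuous-time process with correlation length of order $1/n$, observed at the design points.

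In this paper we ask whether the thresholds are right for that example. If the continuous-time process is Gaussian, then each $e_i$ is Gaussian, and the sequence is stationary with summable autocovariances. The error vector, however, is only a mixture of Gaussian vectors, so the theorem of Porto et al. (2016) does not cover it.

The distinction changes the rate. Under a uniform design, $m$ consecutive points fall well within one correlation length with probability roughly $1/m!$. Their errors are then almost equal, and a wavelet of matching width has about $m$ times its usual variance. Balancing $m\log m$ against $(\log n)/m$ suggests that a fraction $\exp\{-c(\log n\log\log n)^{1/2}\}$ of the noise coefficients survive thresholding. We prove the resulting formula for the risk, including the constant. We also find the correct universal threshold and the levels that must be discarded if the usual thresholds are kept.

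For non-Gaussian noise, it is known that fine levels may need larger thresholds or may have to be dropped (Neumann and von Sachs, 1995; Delyon and Juditsky, 1996; Gao, 1997; Averkamp and Houdré, 2003). Here the underlying noise is Gaussian, the heavy tails come from the design, and the worst level is not the finest one. Kovac and Silverman (2000) use the design to compute a separate variance for each coefficient. Our results measure the cost of not doing so.

The closest probabilistic work is that of Chatterjee and Harel (2020). They proved that an excess of edges in a random geometric graph is produced by a single clump, and we borrow their idea of planting a clump to obtain lower bounds. Our conditional variance is a signed, rank-weighted analogue of their edge count. We need its upper tail on every scale, including scales where several clumps occupy a positive fraction of the window. Conditioning on the path is also standard for random walks in random scenery (Asselah and Castell, 2007; Fleischmann, Mörters and Wachtel, 2008). A recent preprint (arXiv:2612.07201) finds a different effect of Poisson sampling, caused by one long gap, for the Hayashi–Yoshida estimator.

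Section 2 describes the estimator and the model, Section 3 states the results, and Section 4 gives two applications. A discussion follows in Section 5, and all proofs are collected in Section 6.

## 2 Wavelets and wavelet shrinkage

Let $\phi$ and $\psi$ generate a compactly supported orthonormal wavelet basis, and suppose that they are either continuous or the Haar pair. We take $\psi$ to have $r$ vanishing moments and support in $[0,\ell]$, with $\ell$ an integer. The periodized basis functions on $[0,1]$ are $\phi_{j_0,k}$ and $\psi_{j,k}$, $j\ge j_0$, with $j_0$ fixed.

For $\alpha\le1$, the class $\Lambda^\alpha(M)$ consists of the functions with $|f(x)-f(y)|\le M|x-y|^\alpha$. For $\alpha>1$ it consists of those with $|f'|\le M$ and $|f^{(p)}(x)-f^{(p)}(y)|\le M|x-y|^{\alpha-p}$, where $p$ is the largest integer less than $\alpha$. Throughout, $0<\alpha\le r$.

### 2.1 Designs and errors

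The design is *uniform* if the points are independent and uniform on $[0,1]$. It is *jittered* if the $t_{(i)}$ are independent and uniform on $[(i-1)/n,i/n]$. Put $s_i=(n+1)t_{(i)}$ in the first case and $s_i=nt_{(i)}$ in the second. We assume that

$$e_i=X(s_i),\tag{2.1}$$

where $X$ is a centered stationary Gaussian process independent of the design. Its covariance function $\rho$ is continuous and satisfies

$$\rho(0)=1,\qquad|\rho(u)|\le C_0e^{-\beta|u|}\tag{2.2}$$

for some $\beta>0$. The covariance considered by Porto et al. (2016) corresponds to the Ornstein–Uhlenbeck case $\rho(u)=e^{-\beta|u|}$.

### 2.2 The estimator

Let $n=2^J$. Let $\tilde f$, $\bar f$ and $\tilde e$ be the step functions equal to $y_i$, $f(t_{(i)})$ and $e_i$ on $((i-1)/n,i/n]$. With $\eta(y,\lambda)=\operatorname{sgn}(y)(|y|-\lambda)_+$ and a cutoff $J'\le J$, define

$$\hat f=\sum_k\langle\tilde f,\phi_{j_0,k}\rangle\phi_{j_0,k}+\sum_{j=j_0}^{J'-1}\sum_k\eta\big(\langle\tilde f,\psi_{j,k}\rangle,\ x_{j,k}/\sqrt n\big)\psi_{j,k}.\tag{2.3}$$

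Write $Z_{j,k}=\sqrt n\langle\tilde e,\psi_{j,k}\rangle$. The *standard thresholds* are

$$x_{j,k}=\{2\operatorname{Var}(Z_{j,k})\log n\}^{1/2},$$

where the variance is taken over both the noise and the design. This is the estimator analyzed in Section 7 of Porto et al. (2016), who recommend $J'=J$.

### 2.3 The noise coefficients

We associate with level $j$ the width $N=n2^{-j}$, and put $L=\ell N$. The pair $(j,k)$ is called *interior* if $2^j\ge2\ell$ and $0\le k\le2^j-\ell$. At most $2\ell$ pairs per level are not interior. For an interior pair,

$$Z_{j,k}=\sum_{i=1}^Lw_ie_{kN+i},\qquad w_i=\sqrt N\int_{(i-1)/N}^{i/N}\psi,$$

and the standard threshold depends only on $j$. We denote it by $x_j$. Given the design, $Z_{j,k}$ is centered Gaussian with variance $V_N(s_{kN+1},\dots,s_{kN+L})$, where

$$V_N(s)=\sum_{i,i'=1}^Lw_iw_{i'}\rho(s_i-s_{i'}).$$

## 3 Wavelet shrinkage for randomly sampled noise

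Locally, a uniform design resembles a Poisson process. Let $E_1,E_2,\dots$ be standard exponential variables, independent of each other and of $X$, and put

$$S_i=E_1+\dots+E_i,\qquad Z_N=\sum_{i=1}^Lw_iX(S_i),\qquad V_N=V_N(S_1,\dots,S_L).$$

For large $N$, the typical value of $V_N$ is

$$v=1+\int_{-\infty}^\infty\rho(u)\,du\ \ge1.$$

The variance that clumps can add is described by

$$a(u)=\sup\sum_l\int_{I_l}\int_{I_l}\psi(p)\psi(q)\,\rho\big(s(p)-s(q)\big)\,dp\,dq.\tag{3.1}$$

The supremum is over finite families of disjoint intervals $I_l\subset[0,\ell]$ of total length at most $u$, and over nondecreasing functions $s$ with finitely many values. Finally, let

$$g(m)=m\log(1+m),\qquad W(m)=v+Na(m/N),$$

$$I(N,x)=\min_{m\ge0}\Big\{g(m)+\frac{x^2}{2W(m)}\Big\}.$$

Thus $g(m)$ is the cost of clumping $m$ points, and $W(m)$ is the variance obtained by doing so. Our main result is the following.

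**Theorem 1.** *Suppose that (2.2) holds. Let $\psi$ be any piecewise continuous function supported in $[0,\ell]$ with $\int\psi^2=1$. If the integer $N$ and the real number $x$ tend to infinity, at any relative speed, then*

$$\log P(|Z_N|>x)\ \sim\ \log E\,e^{-x^2/(2V_N)}\ \sim\ -I(N,x).$$

To apply the theorem we optimize over the levels. For $x>1$, define

$$H(x)=\min_{u>0,\ N\in\{2,4,8,\dots\}}\Big\{Nu\log x+\frac{x^2}{2Na(u)}\Big\},\qquad b^2=\max_{u>0}\frac{a(u)}u.$$

We show in Lemma 4 that, for large $x$,

$$1\le\frac{bH(x)}{x\sqrt{2\log x}}\le\frac3{\sqrt8}<1.061.\tag{3.2}$$

The gap between these bounds arises only because $N$ must be a power of two.

Corollaries 1–4 and Proposition 1 assume the setting of Section 2. Their statements about the risk hold uniformly over $f\in\Lambda^\alpha(M)$.

**Corollary 1 (Uniform design, all levels retained).** *With the standard thresholds and $J'=J$,*

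$$\log E\|\hat f-f\|_2^2\ \sim\ -H\big(\sqrt{2v\log n}\big).$$

*In particular, for some $\chi_n\in[1,3/\sqrt8]$,*

$$E\|\hat f-f\|_2^2=\exp\Big\{-\frac{\chi_n+o(1)}b\sqrt{2v\log n\,\log\log n}\Big\}.$$

The estimator is therefore consistent, but it has no polynomial rate, even at $f=0$. Jointly Gaussian errors with the same autocovariances, independent of the design, give the almost optimal rate for $\alpha\ge1/2$ (Porto et al., 2016, Corollary 1).

**Corollary 2 (Uniform design, universal threshold).** *Let $x_n^*$ solve $H(x)=\log n$. Then*

$$\frac1{x_n^*}\max_{j_0\le j<J}\max_k|Z_{j,k}|\to1\quad\text{in probability},$$

*and, for some $\chi_n'\in[\sqrt8/3,1]$,*

$$x_n^*=(\chi_n'+o(1))\frac{b\log n}{\sqrt{2\log\log n}}.$$

*If $\alpha\ge1/2$, $J'=J$ and all $x_{j,k}=(1+\varepsilon)x_n^*$ for a fixed $\varepsilon>0$, then the risk is $O(\{\log^2n/(n\log\log n)\}^\kappa)$.*

Thus $x_n^*$ takes the place of $\sqrt{2\log n}$. It does not involve the long-run variance $v$. The next result keeps the standard thresholds and lowers the cutoff instead.

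**Corollary 3 (Uniform design with a cutoff).** *Use the standard thresholds, and let $\alpha\ge1/2$. Let $N'=n2^{1-J'}$ be the width at the finest retained level. Suppose that*

$$\zeta_n=\frac{\|\psi\|_\infty^2}{vN'}\Big(\frac{\log n}{\log\log n}\Big)^2$$

*stays between two positive constants, and put*

$$\Theta(\zeta)=\min_{u\ge0}\Big\{u+\frac1{1+\zeta u^2}\Big\}.$$

1. *If $\liminf\Theta(\zeta_n)>\kappa$, the risk is $O((\log n/n)^\kappa)$. This holds for every $\alpha\in[1/2,r]$ when $\zeta_n\le4$.*
2. *If $\limsup\Theta(\zeta_n)<\kappa$, the risk is $n^{-\Theta(\zeta_n)+o(1)}$.*

One has $\Theta(\zeta)=1$ exactly when $\zeta\le4$. At $\zeta=4$ the minimizer jumps from $0$ to $1/2$, which corresponds to the sudden appearance of a clump of about $\log n/(2\log\log n)$ points. This resembles the transition found by Nagaev (1969) for sums of stretched exponential variables.

In practice the thresholds are estimated from the data. The usual estimate does not remove the problem.

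**Corollary 4 (Uniform design, estimated thresholds).** *Let $J'=J$, and replace $x_{j,k}/\sqrt n$ in (2.3) by $\hat\sigma_j\sqrt{2\log n}$, where $\hat\sigma_j=\operatorname{median}_k|\langle\tilde f,\psi_{j,k}\rangle|/0.6745$. Then, for some $C<\infty$ and all large $n$,*

$$E\|\hat f-f\|_2^2\ge\exp\{-C\sqrt{\log n\,\log\log n}\}.$$

A jittered design has no large clumps, and its behavior is intermediate. Let $v_N$ and $\bar v_N$ be the mean and the maximum of $V_N(s)$ when the $s_i$ are independent and uniform on $[i-1,i]$. Put

$$\theta=\inf\{v_N/\bar v_N:\ N=2,4,8,\dots,\ \bar v_N>0\}.$$

**Proposition 1 (Jittered design).** *We always have $0<\theta<1$. With the standard thresholds and $J'=J$, the risk is $O((\log n/n)^\kappa)$ if $\kappa\le\theta$, and it is $n^{-\theta+o(1)}$ if $\kappa>\theta$.*

## 4 Applications

### 4.1 Ornstein–Uhlenbeck noise

**Proposition 2.** *If $\rho(u)=e^{-\beta|u|}$, then $v=1+2/\beta$ and*

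$$a(u)=\sup\sum_l\Big(\int_{I_l}\psi\Big)^2,\qquad b=\sup_{I}|I|^{-1/2}\Big|\int_I\psi\Big|.$$

*The first supremum is over the families in (3.1), and the second is over intervals.*

For the Haar wavelet, $b^2=1/2$. Under a uniform design, the universal threshold is then $(\chi_n'/2+o(1))\log n/\sqrt{\log\log n}$, whatever the value of $\beta$. The condition $\zeta_n\le4$ becomes

$$N'\ge\frac\beta{4(\beta+2)}\Big(\frac{\log n}{\log\log n}\Big)^2.$$

Under a jittered design, the finest Haar level has $V_2(s)=1-e^{-\beta(s_2-s_1)}$. Hence

$$\theta\le\frac{1-\beta^{-2}(1-e^{-\beta})^2}{1-e^{-2\beta}}.$$

For $\beta=-\log0.7$, the value simulated by Porto et al. (2016), this bound is less than $0.574$. The Haar estimator then misses the exponent $2/3$ for Lipschitz functions.

### 4.2 Scan statistics

For independent standard Gaussian variables, the largest standardized sum over all windows is asymptotic to $\sqrt{2\log n}$. See Kabluchko and Wang (2014) for this fact and for other independent sequences. Poisson sampling gives a different order, with a constant that is the same for all covariances.

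**Corollary 5 (Scan statistic).** *If (2.2) holds, then, in probability,*

$$\frac{\sqrt{2\log\log n}}{\log n}\max_{0\le i<i'\le n}\frac{|X(S_{i+1})+\dots+X(S_{i'})|}{\sqrt{i'-i}}\to1.$$

## 5 Summary and discussion

When Gaussian noise is sampled at random times, its autocovariances do not determine suitable wavelet thresholds. With all levels retained, the standard thresholds lose every polynomial rate under a uniform design, and they cap the rate under a jittered design. For the uniform design and $\alpha\ge1/2$, two repairs use only the ordered responses. One can enlarge the threshold as in Corollary 2, or discard about $2\log_2(\log n/\log\log n)$ levels as in Corollary 3.

The results are asymptotic and involve iterated logarithms. We make no claim about the size of the effect for a few thousand observations. We have treated only soft thresholding and exponentially decaying covariances, and Corollary 4 is only a lower bound. Slowly decaying covariances and the limit law of the maximum in Corollary 2 remain open.

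## 6 Proofs

We assume (2.2) throughout. Lemmas 1–4 need only the conditions on $\psi$ in Theorem 1. The letters $c$ and $C$ denote positive constants that may change from line to line. We write $\pi_N(x)=Ee^{-x^2/(2V_N)}$.

We repeatedly use the bounds $|w_i|\le\|\psi\|_\infty N^{-1/2}$, $\sum w_i^2\le1$ and

$$E|\rho(S_k)|\le C_0(1+\beta)^{-k},\qquad P(S_k\le t)\le t^k/k!\le(et/k)^k.\tag{6.1}$$

We also use three facts about $\xi\sim N(0,V)$, valid for $x\ge0$ and $\varepsilon>0$:

$$c_\varepsilon e^{-(1+\varepsilon)x^2/(2V)}\le P(|\xi|>x)\le e^{-x^2/(2V)},\qquad E\eta(\xi,x)^2\le Ve^{-x^2/(2V)}.\tag{6.2}$$

**Lemma 1.**

*(i) The function $a$ is nondecreasing, Lipschitz, and constant on $[\ell,\infty)$. It satisfies $a(u)\le\|\psi\|_\infty^2u^2$, with asymptotic equality as $u\to0$. In particular, $a(u)\asymp\min(u,1)^2$.*

*(ii) If $G_1,G_2,\dots$ are disjoint intervals of ranks with $m$ elements in all, and $s_1\le\dots\le s_L$, then*

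$$\sum_l\sum_{i,i'\in G_l}w_iw_{i'}\rho(s_i-s_{i'})\le Na(m/N).$$

*In particular, $V_N\le Na(\ell)$.*

*(iii) As $N\to\infty$, $\sum_iw_iw_{i+k}\to1$ for each $k$, $EV_N\to v$, and $V_N\to v$ in probability.*

**Proof.** (i) Shortening the intervals by a total length $\delta$ changes the sum in (3.1) by at most $C\delta$. The upper bound follows from $|\rho|\le1$. For asymptotic equality, take $s$ constant and one interval adjacent to a point where a one-sided limit of $|\psi|$ equals $\|\psi\|_\infty$.

(ii) Take $s(p)=s_{\lceil Np\rceil}$ in (3.1).

(iii) The function $\psi_N(p)=\sqrt Nw_{\lceil Np\rceil}$ tends to $\psi$ in $L_2$, and $\sum_iw_iw_{i+k}=\int\psi_N(p)\psi_N(p+k/N)\,dp$. This gives the first limit.

Put $\gamma(k)=E\rho(S_{|k|})$, with $S_0=0$. The densities of $S_1,S_2,\dots$ add up to one, so $\sum_k\gamma(k)=v$. The part of $V_N$ with lags $|i-i'|<k_0$ has variance $O(1/N)$, and its mean tends to $\sum_{|k|<k_0}\gamma(k)$. By (6.1), the rest has $L_1$ norm at most $C(1+\beta)^{-k_0}$. Let $k_0\to\infty$. □

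**Lemma 2.** *Fix $\varepsilon\in(0,1/4)$ and $\delta>0$. For all large $N$ and every $m_0\ge0$, put $T=N+m_0^2$. Then there is a random variable $Q\ge0$ such that*

$$P(Q\ge m)\le\exp\{-(1-2\varepsilon)m\log(1+m_0)\}\quad\text{for all }m\ge0,\tag{6.3}$$

$$P\big(Q\le m_0,\ V_N>W(Q)+\delta T/N\big)\le\exp(-T^{1/2+\varepsilon/4}).\tag{6.4}$$

**Proof.** Put $K=\lceil T^{(1-\varepsilon)/2}\rceil$, and divide the ranks $1,\dots,L$ into consecutive blocks of $K$. Call a complete block *short* if the sum of its $E_i$ is at most $\log^2T$. Let $Q$ be the number of ranks in short blocks.

By (6.1), a block is short with probability $p\le(e\log^2T/K)^K$. Since $L\le\ell T$ and $1+m_0\le2\sqrt T$, we have

$$Lp\le\exp\{-(1-2\varepsilon)K\log(1+m_0)\}$$

for large $N$. The probability of at least $q$ short blocks is at most $(Lp)^q$. Taking $q=\lceil m/K\rceil$ gives (6.3).

*Lags greater than $2K$.* If $i'-i>2K$, at least one block lies strictly between the blocks of $i$ and $i'$. If one such block is not short, then $|\rho(S_{i'}-S_i)|\le C_0e^{-\beta\log^2T}$. Together, these pairs contribute $o(1)$ to $V_N$.

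Otherwise $i$ and $i'$ lie in the union of a maximal run $G$ of short blocks and its two neighboring blocks. The set of such pairs differs from $G\times G$ by at most $CK|G|$ pairs. By Lemma 1(ii), the lags greater than $2K$ therefore contribute at most

$$Na(Q/N)+CKQ/N+o(1).$$

If $Q\le m_0$, the last two terms are $o(T/N)$.

*Lags at most $2K$.* Fix a large integer $h_0$, and let $V^0$ be the part of $V_N$ with lags less than $2^{h_0}$. For large $h_0$ and $N$, we have $EV^0\le v+\delta/4$. Changing one $E_i$ changes $V^0$ by at most $C4^{h_0}/N$. The bounded differences inequality (McDiarmid, 1989) gives

$$P\big(V^0>v+\delta T/(2N)\big)\le e^{-cT^2/N}\le e^{-cT}.$$

Now take $h\ge h_0$ with $2^h\le2K$, and consider the lags in $[2^h,2^{h+1})$. Divide $E_1,\dots,E_L$ into consecutive groups of $2^{h-1}$. Call a complete group *tight* if its sum is at most $2^{h-3}$, and let $\nu_h$ be the number of tight groups. By (6.1), a group is tight with probability at most $(e/4)^{2^{h-1}}$.

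Each pair at these lags spans a complete group, and each group is spanned by at most $2\cdot4^h$ such pairs. Their total absolute contribution to $V_N$ is thus at most

$$C2^he^{-\beta2^{h-3}}+C4^h\nu_h/N.$$

Put $q_h=T/(h^24^h)$. If $\nu_h<q_h$ for all $h$, these bounds add up to at most $\delta T/(4N)$, provided that $h_0$ is large. The binomial bound $P(\nu_h\ge q)\le(eE\nu_h/q)^q$ gives, again for large $h_0$,

$$P(\nu_h\ge q_h)\le\big\{e\ell h^24^h(e/4)^{2^{h-1}}\big\}^{q_h}\le e^{-2^hq_h/8}\le\exp\Big(-\frac{cT}{K\log^2K}\Big).$$

There are $O(\log K)$ values of $h$, and $T/K\asymp T^{(1+\varepsilon)/2}$. A union bound proves (6.4). □

**Lemma 3.** *Fix $\varepsilon\in(0,1)$. For all large $N$ and every $m\in[0,L]$,*

$$P\big(V_N\ge(1-\varepsilon)W(m)\big)\ge\tfrac12e^{-(1+\varepsilon)g(m)}.$$

**Proof.** It suffices to argue along sequences $N\to\infty$, $m=m(N)$, passing to subsequences as needed. If $m^2/N\to0$, then $W(m)\to v$ and Lemma 1(iii) applies. We may therefore assume that $m\ge c\sqrt N$ and $m/N\to u\in[0,\ell]$.

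We first find a bounded number of disjoint intervals of ranks $G_l$, with at most $m$ elements in all, and bounded nondecreasing numbers $\tau_i$, such that

$$\sum_l\sum_{i,i'\in G_l}w_iw_{i'}\rho(\tau_i-\tau_{i'})\ge(1-\varepsilon/4)Na(m/N).\tag{6.5}$$

If $u>0$, the continuity of $a$ provides an almost optimal configuration in (3.1) of total length strictly less than $u$. Take $G_l=\{i:i/N\in I_l\}$ and $\tau_i=s(i/N)$. If $u=0$, take $\tau_i=0$ and one interval of $\lfloor m\rfloor$ ranks, placed as in the proof of Lemma 1(i). We call the ranks in $\bigcup_lG_l$ *planted*.

Fix a small $\delta>0$. Let $A$ be the event that $E_i\ge1/\delta$ for the first rank $i$ of each $G_l$, and that

$$0\le E_i-(\tau_i-\tau_{i-1})\le\delta/m$$

for every other planted rank. Then

$$P(A)\ge c_\delta(\delta/m)^m=e^{-(1+o(1))g(m)}.$$

On $A$, the differences $S_i-S_{i'}$ within one $G_l$ are within $\delta$ of $\tau_i-\tau_{i'}$. Points of different $G_l$ are at least $1/\delta$ apart. Also $m^2/N\le CNa(m/N)$. For small $\delta$, (6.5) and (2.2) therefore show that the pairs of planted ranks contribute at least $(1-\varepsilon/3)Na(m/N)$ to $V_N$.

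Given $A$, the unplanted $E_i$ are still independent standard exponentials. Consider the remaining pairs $i\le i'$.

- If $[i,i']$ contains no planted rank, conditioning on $A$ does not change the expected contribution of the pair. By (6.1), these pairs contribute $EV_N+O(m/N)$ in all.
- Otherwise, let $q$ be the number of unplanted ranks in $(i,i']$. Then $E(|\rho(S_{i'}-S_i)|\mid A)\le C_0(1+\beta)^{-q}$. At least one endpoint is unplanted, so there are at most $Cm(q+1)$ such pairs for each $q$. Their expected contribution is $O(m/N)$.

Since $m\to\infty$, we have $m/N=o(W(m))$. Thus $E(V_N\mid A)\ge(1-\varepsilon/2)W(m)$ for large $N$. Because $V_N\le CN$ and $W(m)\ge1$, it follows that

$$P\big(V_N\ge(1-\varepsilon)W(m)\mid A\big)\ge c\varepsilon/N.$$

Finally, $\log N=o(g(m))$. □

**Lemma 4.** *For large $x$, (3.2) holds. As $x\to\infty$, the minimum of $I(N,x)$ over $N\in\{2,4,\dots\}$ is asymptotic to $H(x)$, and it is attained at some $N\asymp x/\sqrt{\log x}$. For fixed $t\in(0,1)$ and large $x$,*

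$$H(tx)\le\tfrac13(2+t^2)H(x).\tag{6.6}$$

**Proof.** The product of the two terms in the definition of $H$ is at least $x^2\log x/(2b^2)$. This gives the lower bound in (3.2). For the upper bound, choose $u$ with $a(u)=b^2u$, and choose $N$ within a factor $\sqrt2$ of the value that makes the two terms equal.

Put $y=x/\sqrt{\log x}$ and $m=Nu$. Suppose that the expression minimized in either $H$ or $I$ is at most $Cx\sqrt{\log x}$. The first term forces $m\le Cy$. By Lemma 1(i), the second forces $\min(N,m^2/N)\ge cy$. Hence $m\asymp N\asymp y$. In this range $g(m)\sim m\log x$ and $W(m)\sim Na(u)$, so the two minima are asymptotically equal.

At a minimizer for $H(x)$, the upper bound in (3.2) shows that the product of the two terms is at least $\frac29H(x)^2$. Each term is therefore at least $H(x)/3$. Using the same $N$ and $u$ for $H(tx)$ gives (6.6). □

**Lemma 5.** *Under either design, $\operatorname{Var}(\sum z_ie_i)\le C\sum z_i^2$ for all real $z_i$. Under the uniform design, with $s_0=0$, the following also hold.*

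*(i) The joint density of any $p\le n/2$ consecutive spacings $s_i-s_{i-1}$ is at most $C$ times that of $E_1,\dots,E_p$.*

*(ii) For interior $(j,k)$, $P(|Z_{j,k}|>x)\le C\pi_N(x)$ and $E\eta(Z_{j,k},x)^2\le CN\pi_N(x)$.*

*(iii) For interior $(j,k)$, $\operatorname{Var}(Z_{j,k})\to EV_N$ as $n\to\infty$ with $N$ fixed. As $N\to\infty$, $\operatorname{Var}(Z_{j,k})\to v$ uniformly in $n$.*

**Proof.** The first assertion follows from $\sum_{i'}E|\rho(s_i-s_{i'})|\le C$. This is clear for the jittered design. For the uniform design, $s_{i+k}-s_i$ has the law of $s_k$, and the densities of $s_1,\dots,s_n$ add up to at most one.

The density in (i) is

$$\frac{n!}{(n-p)!\,(n+1)^p}\Big(1-\frac\Sigma{n+1}\Big)_+^{n-p},$$

where $\Sigma$ is the sum of the arguments. Its ratio to $e^{-\Sigma}$ is largest at $\Sigma=p+1$, where Stirling's formula bounds it by $C\sqrt{n/(n-p)}$. Part (ii) follows from (i), (6.2) and $V_N\le CN$.

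For fixed $p$ the same ratio tends to one. Hence $\operatorname{Cov}(e_i,e_{i+k})\to\gamma(k)$, and (i) bounds this covariance in absolute value by $C(1+\beta)^{-k}$ for $k\le n/2$. Dominated convergence and Lemma 1(iii) give (iii). □

**Lemma 6.** *Under the uniform design, consider a level whose width satisfies $N\to\infty$ and $N\le\log^3n$. Let $x=x_n$ be such that $I=I(N,x)$ satisfies*

$$I/\log\log n\to\infty,\qquad\limsup I/\log n<1.$$

*Let the $\mu_k$ be any functions of the design, and fix $\varepsilon>0$. With probability tending to one, at least $ne^{-(1+\varepsilon)I}$ interior pairs at this level satisfy $|Z_{j,k}+\mu_k|>x$.*

**Proof.** Let $m\in[0,L]$ attain the minimum in $I(N,x)$. Fix a small $\delta>0$, and put $V_*=(1-\delta)W(m)$. Let $D$ be the least multiple of $N$ with $D\ge L+\log^2n$.

Divide the first $n/2$ ranks into stretches of length $D$. The first $L$ ranks of each stretch determine an interior coefficient. Call the stretch *good* if this coefficient has conditional variance at least $V_*$ and the last $D-L$ spacings add up to at least $\frac12\log^2n$.

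For exponential spacings the stretches are independent. By Lemma 3, each is good with probability at least $\frac14e^{-(1+\delta)g(m)}$. Since $g(m)\le I$, the expected number of good stretches tends to infinity if $\delta$ is small. By Chebyshev's inequality, with probability tending to one there are at least

$$\frac{cn}De^{-(1+\delta)g(m)}$$

good stretches. Lemma 5(i) transfers this statement to the uniform design.

Now condition on such a design. The coefficients of the good stretches are jointly Gaussian. Their variances are at least $V_*$, and their covariances are at most $CNe^{-\beta(\log^2n)/2}$ in absolute value. For large $n$, their covariance matrix therefore dominates $(1-\delta)V_*$ times the identity.

In law, these coefficients are thus independent $N(0,(1-\delta)V_*)$ variables plus an independent random vector. Condition on that vector as well. Shifting a centered Gaussian variable can only increase the probability that its absolute value exceeds $x$. By (6.2), the number of exceedances dominates a binomial variable with mean at least

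$$\frac{c_\delta n}D\exp\Big\{-(1+\delta)g(m)-\frac{(1+\delta)x^2}{2(1-\delta)^2W(m)}\Big\}.$$

Since $\log D=o(I)$, this is at least $ne^{-(1+C\delta)I}$, which tends to infinity for small $\delta$. A second use of Chebyshev's inequality completes the proof. □

**Lemma 7.** *Suppose that $2^{J'}\ge n/\log^3n$. Suppose also that the thresholds are deterministic and satisfy $x_{j,k}\le C\bar x$, where $\sqrt{\log n}\le\bar x\le\log n$. Put*

$$R_n=\frac1n\sum_{\substack{(j,k)\text{ interior}\\ j_0\le j<J'}}E\eta(Z_{j,k},x_{j,k})^2.$$

*Then, uniformly over $f\in\Lambda^\alpha(M)$,*

$$\Big|\big(E\|\hat f-f\|_2^2\big)^{1/2}-R_n^{1/2}\Big|^2\le C\big\{\Delta_n+(\bar x^2/n)^\kappa\big\}.$$

*Here $\Delta_n=n^{-\min(\alpha,1)}$ for the uniform design and $\Delta_n=n^{-2\min(\alpha,1)}$ for the jittered design.*

**Proof.** The mean square of $t_{(\lceil nt\rceil)}-t$ is $O(n^{-1})$ for the uniform design and $O(n^{-2})$ for the jittered design. Hence $E\|\bar f-f\|_2^2\le C\Delta_n$. The map $\tilde f\mapsto\hat f$ is 1-Lipschitz in $L_2$, so at this cost we may replace $\tilde f=\bar f+\tilde e$ by $f+\tilde e$.

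Put $d_{j,k}=\langle f,\psi_{j,k}\rangle$. Taylor's formula and the vanishing moments give

$$|d_{j,k}|\le C2^{-j(\alpha+1/2)}\ \text{ for interior pairs},\qquad|d_{j,k}|\le C2^{-j/2}\ \text{ otherwise}.\tag{6.7}$$

Let $\hat f_0=n^{-1/2}\sum\eta(Z_{j,k},x_{j,k})\psi_{j,k}$, summed over the same pairs as in $R_n$. Then $E\|\hat f_0\|_2^2=R_n$. We bound $E\|\hat f-f-\hat f_0\|_2^2$ coefficient by coefficient.

The map $z\mapsto z-\eta(z,\lambda)$ is 1-Lipschitz and bounded by $\lambda$. Therefore

$$|\eta(d+z,\lambda)-d-\eta(z,\lambda)|\le\min(|d|,2\lambda).$$

By (6.7), the interior pairs with $j<J'$ contribute at most

$$C\sum_j\min(2^{-2\alpha j},2^j\bar x^2/n)\le C(\bar x^2/n)^\kappa.$$

The other retained coefficients number $O(\log n)$, and by Lemma 5 each contributes $O(\bar x^2/n)$. The levels $j\ge J'$ contribute $O(2^{-2\alpha J'}+2^{-J'})$. Both totals are $O((\bar x^2/n)^\kappa)$, and the triangle inequality finishes the proof. □

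By Lemma 5, the standard thresholds satisfy the hypothesis of Lemma 7 with $\bar x=\sqrt{\log n}$. Note also that $\Delta_n\le n^{-\kappa}$ for the jittered design, and for the uniform design when $\alpha\ge1/2$.

### 6.1 Proof of Theorem 1

Write $I=I(N,x)$. Since $W(m)\le v+Cm^2$, we have $I\to\infty$. Since $P(|Z_N|>x)\le\pi_N(x)$, it suffices to bound the left side from below and the right side from above.

For the lower bound, let $m\in[0,L]$ attain the minimum in $I$. Lemma 3 and (6.2) give

$$P(|Z_N|>x)\ge c_\varepsilon\exp\Big\{-(1+\varepsilon)g(m)-\frac{(1+\varepsilon)x^2}{2(1-\varepsilon)W(m)}\Big\}\ge c_\varepsilon\exp\Big\{-\frac{1+\varepsilon}{1-\varepsilon}I\Big\}.$$

For the upper bound, let $1/\varepsilon$ be a large integer. Suppose first that $g(L)\le\varepsilon I$. Then $x^2/(2W(L))\ge(1-\varepsilon)I$ by the definition of $I$. Since $V_N\le W(L)$, we obtain $\pi_N(x)\le e^{-(1-\varepsilon)I}$.

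Suppose now that $g(L)>\varepsilon I$, and define $m_0$ by $g(m_0)=I$. Then $m_0\to\infty$. Also $m_0\le L/\varepsilon$, because $g(tm)\ge tg(m)$ for $t\ge1$. With $T=N+m_0^2$, Lemma 1(i) gives $W(\varepsilon m_0)\ge c_\varepsilon T/N$. Apply Lemma 2 with $\delta=\varepsilon c_\varepsilon$. The probability in (6.4) is eventually at most $e^{-I}$, and $P(Q\ge m_0)\le e^{-(1-2\varepsilon)I}$ by (6.3).

Put $m_q=q\varepsilon m_0$, and let $1\le q\le1/\varepsilon$. On $\{m_{q-1}\le Q<m_q\}$, outside the event in (6.4), we have $V_N\le(1+\varepsilon)W(m_q)$. This event therefore contributes to $\pi_N(x)$ at most

$$\exp\Big\{-(1-2\varepsilon)m_{q-1}\log(1+m_0)-\frac{x^2}{2(1+\varepsilon)W(m_q)}\Big\}.$$

Since $m_{q-1}\log(1+m_0)\ge g(m_q)-\varepsilon I$, this is at most $e^{-(1-3\varepsilon)I}$. Adding the contributions gives

$$\pi_N(x)\le(2+1/\varepsilon)e^{-(1-3\varepsilon)I}.$$

As $\varepsilon$ is arbitrary, the theorem follows. □

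### 6.2 Proof of Corollary 1

Put $x=\sqrt{2v\log n}$ and fix $\varepsilon>0$. By Lemma 5(ii), a level of width $N$ contributes at most $C\pi_N(x_j)$ to $R_n$.

By Lemma 5(iii), there is an $N_0$ such that $x_j^2\ge(1-\varepsilon)x^2$ whenever $N\ge N_0$. Enlarging $N_0$ if necessary, Theorem 1 and Lemma 4 bound the contribution of each such level by $e^{-(1-3\varepsilon)H(x)}$ for large $n$.

Now let $N<N_0$. If $EV_N=0$, the interior noise coefficients at this level vanish. Otherwise $x_j^2\ge c\log n$ and $V_N\le CN_0$, so the level contributes $O(n^{-c})$.

There are at most $J$ levels, and $\log J=o(H(x))$. Hence $R_n\le e^{-(1-4\varepsilon)H(x)}$ for large $n$.

For the lower bound, take the level that minimizes $I(N,x)$. Its width is of order $(\log n/\log\log n)^{1/2}$. Thus $x_j+1\sim x$, and $I(N,x_j+1)\sim H(x)$. By Lemma 6, with probability tending to one at least $ne^{-(1+\varepsilon)H(x)}$ of its interior coefficients satisfy $|Z_{j,k}|>x_j+1$. Each of them has $\eta(Z_{j,k},x_j)^2\ge1$, so $R_n\ge\frac12e^{-(1+\varepsilon)H(x)}$.

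We have shown that $\log R_n\sim-H(x)$. In particular $R_n=n^{-o(1)}$, so the error term in Lemma 7 is negligible. The explicit form follows from (3.2). □

### 6.3 Proof of Corollary 2

The function $H$ is continuous and strictly increasing, so $x_n^*$ is well defined for large $n$. Its size follows from (3.2).

Let $x=(1+\varepsilon)x_n^*$. By (6.6), $H(x)\ge(1+c_\varepsilon)\log n$. Theorem 1 and Lemma 4 then give $\pi_N(x)\le n^{-1-c_\varepsilon/2}$ for all large $N$ and $n$. For bounded $N$ the same bound holds because $x^2/\log n\to\infty$.

By Lemma 5(ii) and a union bound, with probability tending to one no interior coefficient exceeds $x$ in absolute value. The other $O(\log n)$ coefficients have bounded variances, and Chebyshev's inequality disposes of them. With the threshold $x$ we also have $R_n\le CJ/n$, so Lemma 7 gives the stated rate.

Now let $x=(1-\varepsilon)x_n^*$. By (6.6), $H(x)\le(1-c_\varepsilon)\log n$. Lemma 6, applied at the level that minimizes $I(N,x)$, shows that some coefficient exceeds $x$ with probability tending to one. □

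### 6.4 Proof of Corollary 3

All retained levels have $N\ge N'\to\infty$. By Lemma 5(iii), $x_j^2=(2v+o(1))\log n$ uniformly over their interior pairs.

Write $m=u\log n/\log\log n$. The choice $m=0$ shows that only $u\le2$ matters in $I(N,x_j)$. Uniformly in this range, $g(m)=(u+o(1))\log n$. By Lemma 1(i),

$$W(m)\le v(1+\zeta_nu^2),$$

with asymptotic equality when $N=N'$, since $m/N'\to0$. Thus

$$I(N,x_j)\ge(\Theta(\zeta_n)-o(1))\log n,$$

again with asymptotic equality when $N=N'$.

Theorem 1 and Lemma 5(ii) give $R_n\le n^{-\Theta(\zeta_n)+o(1)}$. If $\limsup\Theta(\zeta_n)<1$, Lemma 6 at width $N'$, with $x=x_j+1$, gives the matching lower bound. Both parts now follow from Lemma 7.

Finally, for $u>0$ the inequality $u+(1+\zeta u^2)^{-1}\ge1$ is equivalent to $\zeta u^2-\zeta u+1\ge0$. This holds for all $u>0$ exactly when $\zeta\le4$. □

### 6.5 Proof of Corollary 4

Consider any level with $N\le\log^3n$. By (6.7) and the bound on $E\|\bar f-f\|_2^2$, both $\sum_kd_{j,k}^2$ and $E\sum_k\langle\bar f,\psi_{j,k}\rangle^2$ are $O(n^{-c})$. A squared median is at most twice the mean square, so Lemma 5 gives $E(n\hat\sigma_j^2)\le C$.

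There is thus a constant $C_1$, the same for all these levels, such that the threshold is at most $x/\sqrt n$ with probability at least $1/2$, where $x=C_1\sqrt{\log n}$.

Choose the level that minimizes $I(N,x+1)$, and apply Lemma 6 with $\mu_k=\sqrt n\langle\bar f,\psi_{j,k}\rangle$. For large $n$, with probability at least $1/3$, the thresholded coefficients at this level have a sum of squares of at least $e^{-2H(x+1)}$. On this event

$$\|\hat f-f\|_2\ge e^{-H(x+1)}-Cn^{-c/2},$$

and (3.2) completes the proof. □

### 6.6 Proof of Proposition 1

By (2.2), $\bar v_N\le C$. Let $U$ and $U'$ be independent and uniform on $[0,1]$. As in Lemma 1(iii),

$$v_N\to1+\sum_{k\ne0}E\rho(k+U-U')=1-E\rho(U-U')+\int\rho.$$

This limit is positive, because $\int\rho\ge0$ and a covariance function that equals one near the origin is constant. By continuity, $v_N>0$ whenever $\bar v_N>0$. Hence $\theta>0$.

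Suppose that $\theta=1$. Then every $V_N(s)$ is constant on $\prod_i[i-1,i]$. Fix $k\ge1$. By Lemma 1(iii), $w_iw_{i+k}\ne0$ for some $N$ and $i$. The only term of $V_N(s)$ that involves both $s_i$ and $s_{i+k}$ is $2w_iw_{i+k}\rho(s_{i+k}-s_i)$. Taking a mixed difference in these two variables gives

$$\rho(u+h)+\rho(u-h)=2\rho(u)$$

for $u\in(k-1,k+1)$ and small $h$. Thus $\rho$ is affine on each of these overlapping intervals, and hence on $[0,\infty)$. This contradicts (2.2), so $\theta<1$.

For interior pairs, $x_j^2=2v_N\log n$. By (6.2), a level of width $N$ contributes at most $N^{-1}\bar v_Nn^{-v_N/\bar v_N}$ to $R_n$. Therefore $R_n\le Cn^{-\theta}$.

Conversely, fix $N$ with $v_N/\bar v_N<\theta+\varepsilon$. The event $V_N(s)\ge(1-\varepsilon)\bar v_N$ has a positive probability that does not depend on $n$. By (6.2),

$$E\eta(Z_{j,k},x_j)^2\ge P(|Z_{j,k}|>x_j+1)\ge n^{-\theta-C\varepsilon}$$

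for large $n$. This level has at least $n/(2N)$ interior pairs, so $R_n=n^{-\theta+o(1)}$. Lemma 7 gives both conclusions. □

### 6.7 Proof of Proposition 2

The value of $v$ is immediate. Fix the intervals in (3.1) and the locations of the jumps of $s$, and let $\delta_1,\dots,\delta_q$ be the sizes of these jumps. The sum in (3.1) is affine in each $e^{-\beta\delta_i}\in[0,1]$ separately, so it is largest when each of these numbers is $0$ or $1$.

At such a vertex, the sum equals $\sum_l(\int_{I_l'}\psi)^2$ for a refinement $(I_l')$ of the family. Conversely, each sum of this form is obtained with $s$ constant. This proves the formula for $a$. The formula for $b$ follows because a ratio of sums is at most the largest ratio of corresponding terms. □

### 6.8 Proof of Corollary 5

Take $\psi$ to be the indicator of $[0,1]$. Then $a(u)=\min(u,1)^2$ and $b=1$, and the standardized sum over any window of length $N$ has the law of $Z_N$.

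Let $x=t\log n/\sqrt{2\log\log n}$, with $t>0$ fixed. The proof of Lemma 4, with $N$ now allowed to be any positive integer, gives

$$\min_NI(N,x)\sim x\sqrt{2\log x}\sim t\log n.$$

The minimum is attained at some $N\asymp\log n/\log\log n$. If $t<1$, the proof of Lemma 6, without the transfer to the uniform design, shows that some window exceeds $x$ with probability tending to one.

Let $t>1$. There are at most $n\log^5n$ windows with $N\le\log^5n$. Theorem 1 and a union bound show that, with probability tending to one, none of them exceeds $x$. For bounded $N$ we use $V_N\le N$ in place of the theorem. For $N>\log^5n$,

$$I(N,x)\ge\min\Big\{g(\log^2n),\ \frac{x^2}{2(v+1)}\Big\},$$

which is of larger order than $\log n$. A union bound over the remaining windows, at most $n^2$ in number, finishes the proof. □

## References

Asselah, A. and Castell, F. (2007). Random walk in random scenery and self-intersection local times in dimensions $d\ge5$. *Probab. Theory Related Fields* **138**, 1–32.

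Averkamp, R. and Houdré, C. (2003). Wavelet thresholding for non-necessarily Gaussian noise: Idealism. *Ann. Statist.* **31**, 110–151.

Cai, T. T. and Brown, L. (1999). Wavelet estimation for samples with random uniform design. *Statist. Probab. Lett.* **42**, 313–321.

Chatterjee, S. and Harel, M. (2020). Localization in random geometric graphs with too many edges. *Ann. Probab.* **48**, 574–621.

Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.* **3**, 215–228.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81**, 425–455.

Fleischmann, K., Mörters, P. and Wachtel, V. (2008). Moderate deviations for a random walk in random scenery. *Stochastic Process. Appl.* **118**, 1768–1802.

Gao, H.-Y. (1997). Choice of thresholds for wavelet shrinkage estimate of the spectrum. *J. Time Series Anal.* **18**, 231–251.

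Johnstone, I. M. and Silverman, B. W. (1997). Wavelet threshold estimators for data with correlated noise. *J. R. Stat. Soc. Ser. B* **59**, 319–351.

Kabluchko, Z. and Wang, Y. (2014). Limiting distribution for the maximal standardized increment of a random walk. *Stochastic Process. Appl.* **124**, 2824–2867.

Kovac, A. and Silverman, B. W. (2000). Extending the scope of wavelet regression methods by coefficient-dependent thresholding. *J. Amer. Statist. Assoc.* **95**, 172–183.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge: Cambridge Univ. Press.

*Moderate deviations and the one-gap phenomenon for the Hayashi–Yoshida estimator under Poisson sampling* (2026). Preprint, arXiv:2612.07201.

Nagaev, A. V. (1969). Integral limit theorems taking large deviations into account when Cramér's condition does not hold. I. *Theory Probab. Appl.* **14**, 51–64.

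Neumann, M. H. and von Sachs, R. (1995). Wavelet thresholding: Beyond the Gaussian IID situation. In *Wavelets and Statistics. Lecture Notes in Statistics* **103**, 301–329. New York: Springer.

Porto, R., Morettin, P., Percival, D. and Aubin, E. (2016). Wavelet shrinkage for regression models with random design and correlated errors. *Braz. J. Probab. Stat.* **30**, 614–652.
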